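# How Many Indices Can Be Identified from Sparsely Sampled Functional Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional index model relates a response to a few linear projections of the predictor curves through an unknown link. When each curve is seen at only $T$ time points the projections are unobserved, and it is unclear how many of them the data can support. We show that for Gaussian predictors with analytic covariance, sampled at continuously distributed times, the number that can be guaranteed is exactly $2T-1$. First, models with at most $2T-1$ indices per predictor are identified, whatever the link, the rank of the predictors or the correlation among them. Second, two models with $2T$ indices and different index spaces can generate the same distribution of the data. Third, with $2T+1$ indices a non-constant, noiseless response can be independent of all the measurements. In contrast, a finite grid of time points, however fine, supports at most $T$ indices. Finally, in basis models the identification argument yields the parametric rate all the way up to the threshold.

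*Some key words:* Identifiability; Index Model; Sparsely Sampled Functional Data; Errors-In-Variables; Secant Variety

## 1 Introduction

Index models are a standard tool for non-linear regression on a functional predictor. They take the form

$$Y=m\left(\int\beta_1(t)X(t)dt,\ldots,\int\beta_d(t)X(t)dt\right)+\varepsilon, \tag{1}$$

where both the link $m$ and the index functions $\beta_k$ are unknown. See James and Silverman (2005), Li and Hsing (2010) and Chen *et al.* (2011) for the case of fully observed curves.

In longitudinal studies each curve is typically measured, with error, at a small number $T$ of time points. Two points per curve determine the covariance of $X$ (Yao *et al.*, 2005), and minimax rates are now known for the linear model (Yan and Yao, 2026). Less is known about (1). The inverse regression methods of Jiang *et al.* (2014) and Yao *et al.* (2015) recover the directions that appear in $E\{X(t)|Y\}$. These need not span the index space, and for a symmetric link there may be none.

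Radchenko *et al.* (2015) take a forward regression approach, called SIMFE. They show that, for Gaussian $X$, the regression of $Y$ on the measurements is again an index model, with the same index functions and a link that changes with the time points. Their convergence rates are faster for times drawn from a finite grid than for continuously distributed times. However, their theory assumes rank conditions on the new link, as well as a density for the $q$ predicted basis coefficients of a curve. These coefficients are smooth functions of $T$ times and $T$ measurements, so no such density exists when $q>2T$.

This raises a basic question: how many indices can be identified from $T$ points per curve? Since a subject supplies $T$ measurements, one might guess that the answer is $T$. We show that it is $2T-1$. Roughly speaking, variation across subjects in the time of a measurement is worth as much as the measurement itself. This gain is lost on a finite grid, so for identification the ranking of the two designs is reversed. Table 1 summarizes the thresholds.

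| | Continuous times, analytic covariance | Finite grid |
|---|---|---|
| Index space and link are identified | $d\le 2T-1$ | $d\le T-1$ |
| Link is identified, given the indices | $d\le 2T$ | $d\le T$ |
| A noiseless response can be independent of the measurements | $d\ge 2T+1$ | $d\ge T+1$ |

Table 1: Thresholds for one predictor observed at $T$ points. None of them can be improved in general.

Section 2 describes the model and turns the question into one about the linear spans of $T$ points on a curve. Our results are stated in Section 3 and illustrated in Section 4. Assumptions and proofs are collected in the appendices.

## 2 The Sparse Index Model

Section 2.1 sets out the model, and Section 2.2 characterizes what the data reveal about it.

### 2.1 Model and Notation

We use the model of Radchenko *et al.* (2015), suppressing the subject index. The predictors $\mathbf X=(X_1,\ldots,X_p)$ are jointly Gaussian and mean square continuous on $[0,1]$. The vector $\mathbf P$ consists of the indices $\int\beta_{jk}(t)X_j(t)dt$, for $k\le d_j$ and $j\le p$. The response satisfies

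$$Y=m(\mathbf P)+\varepsilon,\qquad E(\varepsilon|\mathbf X)=0,\qquad EY^2<\infty, \tag{2}$$

where $m$ is only required to be measurable. We observe $(Y,\mathbf W,\mathbf t)$, with

$$W_{jk}=X_j(t_{jk})+e_{jk},\qquad k=1,\ldots,T_j. \tag{3}$$

The errors $e_{jk}$ are iid $N(0,\sigma^2)$ with $\sigma\ge0$. The times $\mathbf t$, the errors and the pair $(\mathbf X,Y)$ are mutually independent. When $p=1$ we drop the subscript $j$.

Write $c_j(t)=X_j(t)-EX_j(t)$. Let $H_j$ be the closed linear span of the random variables $c_j(t)$, and let $H$ be the closed span of all the $H_j$. The inner product is $\langle u,v\rangle=E(uv)$, and $\Pi_V$ denotes orthogonal projection onto $V$. The centered indices of $X_j$ span a space $V_j\subset H_j$. Thus $f=m(\mathbf P)$ is a function of the variables in $V=V_1+\cdots+V_p$.

### 2.2 What the Data Determine

For a square integrable function $f$ of $\mathbf X$, define its *transform* by

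$$F(x)=E\left\{f\exp\left(x-\|x\|^2/2\right)\right\},\qquad x\in H.$$

This is a standard device in Gaussian analysis (Janson, 1997). Let $\mathcal L(\mathbf t)$ be the linear span of the $c_j(t_{jk})$.

**Lemma 1**

(i) *$F$ determines $f$ almost surely. On each finite dimensional subspace, $F$ is an everywhere convergent power series.*

(ii) *$f$ is a function of a finite dimensional space $V\subset H$ if and only if $F=F\circ\Pi_V$.*

(iii) *For fixed $\mathbf t$, $E(f|\mathbf W)=0$ if and only if $F$ vanishes on $\mathcal L(\mathbf t)$.*

By (ii), the gradients of $F$ span the smallest space of which $f$ is a function. We call it the *index space* of $f$. By (iii), knowing the time dependent links of SIMFE amounts to knowing a single function, $F$, on the union of the spaces $\mathcal L(\mathbf t)$.

For $p=1$ this union consists of the points $\sum_{k\le T}a_kc(t_k)$. Under a continuous design these points have $2T$ free parameters, while on a grid they have only $T$.

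## 3 Theoretical Results

We treat continuous designs in Section 3.1, finite grids in Section 3.2 and estimation in Section 3.3. The assumptions are listed in Appendix A.

### 3.1 Continuously Distributed Times

Assumption A1 says that the mean and covariance are analytic, and A2 says that $\mathbf t$ has a density. The predictors may have infinite rank, and the density may be supported on an arbitrarily small set.

**Theorem 1** *Suppose that A1 and A2 hold. Let $f=m(\mathbf P)$ and $f'=m'(\mathbf P')$ each use at most $2T_j-1$ indices of $X_j$, for every $j$. If*

$$E(f|\mathbf W,\mathbf t)=E(f'|\mathbf W,\mathbf t)\quad\text{almost surely},$$

*then $f=f'$ almost surely. In particular, $f$ and $f'$ have the same index space. If every $T_j\ge2$, the distribution of $(\mathbf W,\mathbf t)$ also determines $\sigma$ and the distribution of $\mathbf X$, among processes satisfying A1.*

Hence, within this class of models, sparse data determine the regression function as completely as fully observed curves would. The next result describes what happens with one more index. Assumption A4 specifies a single predictor expanded in a polynomial or Fourier basis of dimension at least $2T+1$.

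**Theorem 2** (a) *Suppose that A1 and A2 hold, and $d_j\le2T_j$ for every $j$. Then two links on the same indices that give the same $E(Y|\mathbf W,\mathbf t)$ agree almost surely.*

(b) *Let $T\ge1$, and suppose that A4 holds. There are two models (2), with polynomial links, at most $2T$ indices each and different index spaces, under which $(Y,\mathbf W,\mathbf t)$ has the same distribution. This holds for every $\sigma$ and every design with at most $T$ points per curve. Both responses have finite moments of all orders.*

At $2T$ indices, part (a) still guarantees that a non-constant link leaves some trace in the data. With one further index even this fails, for every choice of index functions.

**Theorem 3** *Suppose that A4 holds, and let $\mathbf P$ consist of any $d\ge2T+1$ linearly independent indices. There is a link $m:\mathbb R^d\to\{-1,1\}$ such that $Y=m(\mathbf P)$ has mean zero and is independent of $(\mathbf W,\mathbf t)$, for every $\sigma$ and every design with at most $T$ points per curve.*

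Adding independent predictors to these examples shows that the bounds are sharp for each $j$ separately.

One qualification is needed. The errors constructed for Theorem 2(b) have a distribution that depends on $\mathbf X$, as (2) permits. If $\varepsilon$ is required to be independent of $\mathbf X$, then Theorems 1 and 3 place the threshold at either $2T-1$ or $2T$. We have not determined which. Methods based on $E(Y|\mathbf W,\mathbf t)$ alone fail at $2T$ in either case.

Some of the ingredients are classical. Theorem 2(a) combines the idea behind the sharp Cramér–Wold theorem of Cuesta-Albertos *et al.* (2007) with the fact that secant varieties of curves have the expected dimension (Zak, 1993). When the indices are unknown this dimension count only reaches $d\le T$, because $f-f'$ may involve $2d$ indices.

The new step is Lemma 3, which exploits a vanishing block in the Hessian of $F-F'$. It builds on the familiar device of differentiating the equations of a secant variety (see Sidman and Sullivant, 2009). Theorem 2(b) uses Sylvester's Hankel determinant, and Theorem 3 uses an iteration borrowed from convex integration (De Lellis and Székelyhidi, 2009).

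### 3.2 Times from a Finite Grid

Assumption B2 says that the times are a random subset of a grid $\tau_1,\ldots,\tau_L$ that is rich enough to determine the curve.

**Theorem 4** *Suppose that B2 holds, and fix $\sigma$ and the distribution of $X$.*

(a) *Among models with at most $T-1$ indices, $E(Y|\mathbf W,\mathbf t)$ determines $f$. Given at most $T$ known indices, it determines the link.*

(b) *If $L>T$ and $c(\tau_1),\ldots,c(\tau_L)$ are linearly independent, then the conclusion of Theorem 2(b) holds with $T$ indices in place of $2T$, for designs on the grid.*

(c) *For designs on the grid, the conclusion of Theorem 3 holds for any $d\ge T+1$ linearly independent indices.*

Part (c) is essentially a result of Gutmann *et al.* (1991) on zero-one densities with finitely many prescribed marginals. Theorem 3 differs in that it prescribes a continuum of marginals.

### 3.3 Estimation up to the Threshold

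Identification often comes without any useful rate. Here the proof of Theorem 1 also gives a stability bound, so the parametric rate is available even at $d_j=2T_j-1$.

We work in the basis model A3, where $X_j(t)=\mathbf s_j(t)^T\boldsymbol\delta_j$, $\beta_{jk}(t)=\mathbf s_j(t)^T\boldsymbol\eta_{jk}$ and $\boldsymbol\delta\sim N(\boldsymbol\mu_\delta,\Delta)$. Let $\boldsymbol\eta_j$ be the $q_j$ by $d_j$ matrix with columns $\boldsymbol\eta_{jk}$, and let $[\boldsymbol\eta]$ be block diagonal with blocks $\boldsymbol\eta_j$. For subject $i$, let $S_i$ be the block diagonal matrix whose $j$th block has rows $\mathbf s_j(t_{ijk})^T$.

Define polynomials $h_k$ by $\exp(\lambda w-\lambda^2z/2)=\sum_k\lambda^kh_k(w,z)$. Let $\mathcal F_k$ be the set of homogeneous polynomials of degree $k$ in $y=(y_1,\ldots,y_p)$, $y_j\in\mathbb R^{q_j}$, that depend on $y$ only through $[\boldsymbol\eta']^Ty$ for some $q_j$ by $d_j$ matrices $\boldsymbol\eta_j'$. Write $\nabla_j$ for the gradient in $y_j$, and $\varphi$ for the standard normal density.

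**Algorithm 1** Estimating the Index Functions

1. Regress the measurements on $\mathbf s_j(t_{ijk})$ to obtain $\hat{\boldsymbol\mu}_\delta$. Regress within-subject products of distinct residuals on $\mathbf s_j(t_{ijk})\otimes\mathbf s_l(t_{ilk'})$ to obtain $\hat\Delta$. Let $\hat\sigma^2$ be the average of the squared residuals minus the fitted variances.
2. Draw independent vectors $\mathbf a_i$ with iid uniform entries on $[-1,1]$. Set $\hat y_i=\hat\Delta S_i^T\mathbf a_i$ and
$$\hat U_{ik}=Y_i\,h_k\left(\mathbf a_i^T(\mathbf W_i-S_i\hat{\boldsymbol\mu}_\delta),\ \mathbf a_i^T(S_i\hat\Delta S_i^T+\hat\sigma^2I)\mathbf a_i\right).$$
3. Let $\hat F_k$ minimize $\sum_i\{\hat U_{ik}-G(\hat y_i)\}^2$ over $G\in\mathcal F_k$.
4. For each $j$, find the first $K\le n$ at which the $d_j$th largest eigenvalue of $\hat M_{jK}=\sum_{k\le K}\int\nabla_j\hat F_k\nabla_j\hat F_k^T\varphi$ exceeds $n^{-1/4}$. Let $\hat{\boldsymbol\eta}_j$ hold the leading $d_j$ eigenvectors, and set $\hat{\boldsymbol\beta}_j(t)=\hat{\boldsymbol\eta}_j^T\mathbf s_j(t)$.

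If a step has no solution, the output is arbitrary. Step 3 is not convex, and we use the algorithm only to establish a rate.

**Theorem 5** *Suppose that A2 and A3 hold, $EY^4<\infty$ and every $T_j\ge2$. Suppose also that the $d_j$ are known, that none of them can be lowered, and that $1\le d_j\le2T_j-1$. Then, given $n$ iid subjects,*

$$\min_{A\in\mathbb R^{d_j\times d_j}}\|A\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j\|_{L^2}=O_p(n^{-1/2}),\qquad j=1,\ldots,p.$$

For comparison, the bound of Radchenko *et al.* (2015) for continuous times is $n^{-4/(\tilde d+4)}\log n+n^{-1/2}$, where $\tilde d=d+d(d+1)/2$ and $d=\sum_jd_j$. It is parametric only for $d=1$.

## 4 Examples

**Two points per curve.** Let $X(t)=\sum_{i=0}^4\xi_it^i$, with iid standard normal $\xi_i$, and take $T=2$. All models with at most three indices are identified. However,

$$f=\xi_4(\xi_0\xi_2-\xi_1^2+1)\quad\text{and}\quad f'=\xi_0(\xi_3^2-1)-2\xi_1\xi_2\xi_3+\xi_2^3-3\xi_2$$

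have the same conditional expectation given any two values of $X$. The first ignores $\xi_3$, while the second ignores $\xi_4$.

**The SIMFE simulation model.** Radchenko *et al.* (2015) generate each predictor from five Fourier functions, use at most two indices per predictor, and sample five to eight points per curve. With continuous times, Theorem 1 shows that two points suffice to identify their scalar response models. Three points identify an arbitrary square integrable function of the predictors, even though no individual curve can be reconstructed.

**Splines.** Analyticity cannot simply be dropped from Theorem 1. Expand $X$ in at least $4T+1$ cubic B-splines, with simple interior knots and nonsingular $\Delta$. Taking every fourth B-spline gives $T+1$ functions, no two of which are nonzero at the same time. Each has the form $\langle v,c(\cdot)\rangle$ for some $v\in H$. The proof of Theorem 4(b) then gives indistinguishable models with $T$ indices, under any design with $T$ points per curve.

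## A Theoretical Assumptions

**A1.** For every $j$ and every $v\in H$, the functions $EX_j(t)$ and $\langle v,c_j(t)\rangle$ are real analytic on $(0,1)$.

**A2.** The vector $\mathbf t$ has a Lebesgue density.

**A3.** $X_j=\mathbf s_j^T\boldsymbol\delta_j$ and $\beta_{jk}=\mathbf s_j^T\boldsymbol\eta_{jk}$. Here $\mathbf s_j$ consists of $q_j$ known orthonormal functions, continuous on $[0,1]$ and analytic on $(0,1)$. The stacked vector $\boldsymbol\delta$ is $N(\boldsymbol\mu_\delta,\Delta)$, with $\Delta$ nonsingular.

**A4.** A3 holds with $p=1$ and $q\ge2T+1$. The basis spans either the polynomials of degree less than $q$, or the functions $1$, $\sin(k\pi t)$, $\cos(k\pi t)$ for $1\le k\le(q-1)/2$.

**B2.** We have $p=1$, and the times form a $T$-element subset of $\{\tau_1,\ldots,\tau_L\}$. Each such subset has positive probability, and $c(\tau_1),\ldots,c(\tau_L)$ span $H$.

A3 implies A1. An example of infinite rank satisfying A1 is $X(t)=e^{-t^2/2}\sum_k\xi_kt^k/\sqrt{k!}$, which has the squared exponential covariance.

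Under A4 or B2, every element of $H$ is a centered index. Indeed, the variables $\int\beta(t)c(t)dt$ form a dense subspace of $H$, and $H$ is finite dimensional.

## B Proof of Lemma 1

Let $\xi$ be an orthonormal basis of a finite dimensional subspace, and identify that subspace with $\mathbb R^D$. On it,

$$F(x)=e^{-|x|^2/2}\int E(f|\xi=y)\,\varphi(y)\,e^{x^Ty}dy. \tag{4}$$

By the Cauchy–Schwarz inequality this Laplace transform converges for all $x$. It is therefore entire, and it vanishes identically only if $E(f|\xi)=0$. Since $H$ is separable, martingale convergence completes the proof of (i).

Part (ii) follows from (i), because the transform of $E(f|V)$ is $F\circ\Pi_V$.

For fixed $\mathbf t$, independence of the measurement errors gives

$$E\left[f\exp\left\{\mathbf a^T(\mathbf W-E\mathbf W)-\tfrac12\mathrm{var}(\mathbf a^T\mathbf W)\right\}\right]=F\Big(\sum_{j,k}a_{jk}c_j(t_{jk})\Big). \tag{5}$$

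Part (iii) follows from the uniqueness of Laplace transforms. ∎

## C Proof of Theorems 1 and 2(a)

Let $\mathcal E$ be a finite dimensional subspace of $H$, and put $b_j(t)=\Pi_{\mathcal E}c_j(t)$ for $t\in(0,1)$. By A1 these curves are analytic. The values of $b_j$ span $\Pi_{\mathcal E}H_j$, so together the curves span $\mathcal E$.

We say that a list of vectors *separates* a subspace $V\subset\mathcal E$ if no nonzero element of $V$ is orthogonal to all of them. Equivalently, their span plus $V^\perp$ equals $\mathcal E$. This is a rank condition. Hence, if a list depending analytically on $\mathbf t$ separates $V$ for one $\mathbf t$, it does so on a dense open set.

**Lemma 2** *Let $V=V_1+\cdots+V_p\subset\mathcal E$, with $V_j\subset H_j$ and $\dim V_j\le n_j$. For each $j$ take the first $n_j$ terms of the sequence*

$$b_j(t_{j1}),\ \dot b_j(t_{j1}),\ b_j(t_{j2}),\ \dot b_j(t_{j2}),\ \ldots$$

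*For some choice of times, the combined list separates $V$.*

*Proof.* Choose a basis $v_1,\ldots,v_d$ of $V$ with $v_l\in V_{j(l)}$. The determinant $\det(\langle v_i,y_l\rangle)$ is multilinear in $y_1,\ldots,y_d$, and is nonzero when $y_l=v_l$ for all $l$. Each $v_l$ is a linear combination of values of $b_{j(l)}$. Expanding, we find times $s_l$ such that the vectors $b_{j(l)}(s_l)$ separate $V$. Add arbitrary values until the list contains exactly $n_j$ values of each $b_j$.

Now take two entries $b_j(s)$ and $b_j(s')$. Let $K$ be the subspace of $V$ orthogonal to all the other entries. Then $\dim K\le2$, and the map $v\mapsto\langle v,b_j(\cdot)\rangle$ is injective on $K$.

We claim that $b_j(t)$ and $\dot b_j(t)$ separate $K$ for some $t$. This is clear if $\dim K\le1$. If $\dim K=2$, it holds because the Wronskian of two linearly independent analytic functions is not identically zero. So the two entries can be replaced by $b_j(t),\dot b_j(t)$, and the list still separates $V$. Doing this $\lfloor n_j/2\rfloor$ times for each $j$, always with two of the original entries, proves the lemma. ∎

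The next lemma is the core of the argument. It applies to any analytic curves $b_j$ that together span a Euclidean space $\mathcal E$.

**Lemma 3** *Let $V$ and $V'$ be subspaces of $\mathcal E$, each of which is separated, for some $\mathbf t$, by the list*

$$\{b_j(t_{jk}):j\le p,\ k\le T_j\}\cup\{\dot b_j(t_{jk}):j\le p,\ k<T_j\}. \tag{6}$$

*Let $G$ be a real analytic function on $\mathcal E$ such that*

$$G\Big(\sum_j\sum_{k\le T_j}a_{jk}b_j(t_{jk})\Big)=0\quad\text{for all }\mathbf a,\mathbf t, \tag{7}$$

$$\partial_u\partial_vG\equiv0\quad\text{for all }u\in V^\perp,\ v\in V'^\perp. \tag{8}$$

*Then $G\equiv0$.*

*Proof.* We first treat one point per curve, and then reduce the general case to this one.

**Step One.** Suppose that every $T_j=1$, and write $x=\sum_ja_jb_j(t_j)$. We show by induction on $r$ that

$$\langle\nabla G(x),b_j^{(i)}(t_j)\rangle=0\quad\text{for all }\mathbf a,\ \mathbf t,\ j\text{ and }i\le r. \tag{9}$$

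The case $r=1$ follows by differentiating (7) in $a_j$ and in $t_j$, using continuity at $a_j=0$.

Suppose that (9) holds for some $r\ge1$. Let $B$ be the Hessian of $G$ at $x$, viewed as a symmetric bilinear form, and abbreviate $b_j^{(i)}(t_j)$ to $b_j^{(i)}$. Differentiating (9) in $a_l$ gives

$$B(b_l,b_j^{(i)})=0\quad\text{for all }j,\ l\text{ and }i\le r. \tag{10}$$

Differentiating the case $i=r$ in $t_j$ gives

$$a_jB(\dot b_j,b_j^{(r)})+\langle\nabla G(x),b_j^{(r+1)}\rangle=0. \tag{11}$$

For $\mathbf t$ in a dense open set, $b_1,\ldots,b_p$ separate both $V$ and $V'$. For such $\mathbf t$ we can write

$$\dot b_j=y+u,\qquad b_j^{(r)}=y'+v,$$

where $y,y'\in\mathrm{span}(b_1,\ldots,b_p)$, $u\in V^\perp$ and $v\in V'^\perp$. By (8) and then (10),

$$0=B(u,v)=B(\dot b_j-y,\ b_j^{(r)}-y')=B(\dot b_j,b_j^{(r)}).$$

So the second term in (11) vanishes for these $\mathbf t$, and by continuity for all $\mathbf t$. This completes the induction.

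For fixed $x$, all derivatives of the analytic function $s\mapsto\langle\nabla G(x),b_j(s)\rangle$ now vanish at $t_j$, so this function is zero. The curves span $\mathcal E$, and hence $\nabla G(x)=0$.

Thus every partial derivative of $G$ again satisfies (7), and it clearly satisfies (8). Repeating the argument shows that all derivatives of $G$ satisfy (7). In particular they all vanish at the origin, so $G\equiv0$.

**Step Two.** Now let the $T_j$ be arbitrary, and suppose that $G\not\equiv0$. Omit the last time point of each curve, and set

$$\theta=(a_{jk},t_{jk})_{k<T_j},\qquad x(\theta)=\sum_j\sum_{k<T_j}a_{jk}b_j(t_{jk}).$$

Let $r$ be the smallest order for which the derivative $D^rG(x(\theta))$ is not identically zero in $\theta$. It is finite by analyticity, and positive by (7).

Fix $\theta$ such that $D^rG(x(\theta))\ne0$, all its $a_{jk}$ are nonzero, and its times can be completed to a $\mathbf t$ for which (6) separates both $V$ and $V'$. This is possible because the first condition holds on a nonempty open set and the others hold on dense open sets. Define

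$$R(y)=D^rG(x(\theta))[y,\ldots,y],\qquad U=\mathrm{span}\{b_j(t_{jk}),\dot b_j(t_{jk}):j\le p,\ k<T_j\}.$$

The polynomial $R$ is nonzero and has the following three properties.

* $R(\sum_ja_jb_j(s_j))=0$ for all $a_j$ and $s_j$. Indeed, $G(x(\theta)+\lambda\sum_ja_jb_j(s_j))=0$ by (7), and we may take the coefficient of $\lambda^r$.
* $\partial_wR\equiv0$ for all $w\in U$. This follows by differentiating the identity $D^{r-1}G(x(\theta))\equiv0$ in $\theta$, since the partial derivatives of $x(\theta)$ span $U$.
* $R$ satisfies (8), being a multiple of a homogeneous term in a Taylor series of $G$.

Put $N=V\cap U^\perp$ and $N'=V'\cap U^\perp$, so that $N^\perp=V^\perp+U$ and $N'^\perp=V'^\perp+U$. The last two properties give $\partial_u\partial_vR\equiv0$ for $u\in N^\perp$ and $v\in N'^\perp$. By the choice of $\mathbf t$, the $p$ vectors $b_j(t_{jT_j})$ separate both $N$ and $N'$. Step One, applied to $R$, $N$ and $N'$, gives $R\equiv0$. This is a contradiction. ∎

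*Proof of Theorem 1.* Let $V$ and $V'$ be spanned by the centered indices of the two models. Take $\mathcal E=V+V'$ and $G=F-F'$. Lemma 1(ii) gives both $G=G\circ\Pi_{\mathcal E}$ and (8).

By Lemma 1(iii) and A2, the identity in (7) holds for all $\mathbf a$ and a set of $\mathbf t$ of positive Lebesgue measure. By analyticity it holds for all $\mathbf t$. Lemma 2, with $n_j=2T_j-1$, supplies the separation hypothesis. Lemma 3 now gives $G\equiv0$, so $f=f'$.

For the last statement, note that the distribution of $\mathbf W$ given $\mathbf t$ determines each mean function on a set of positive measure. When every $T_j\ge2$, it also determines each $\mathrm{cov}\{X_j(s),X_l(t)\}$ on a set of positive planar measure. These functions are analytic in each argument separately, so by Fubini's theorem and continuity they are determined everywhere. The variance of a single measurement then gives $\sigma^2$. ∎

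*Proof of Theorem 2(a).* Take $\mathcal E=V$. As above, the difference $G$ of the two transforms satisfies (7). By Lemma 2 with $n_j=2T_j$, the map $(\mathbf a,\mathbf t)\mapsto\sum a_{jk}b_j(t_{jk})$ has a surjective derivative at some point. Its image therefore contains an open subset of $V$. Since $G$ is analytic, $G\equiv0$. ∎

## D Proof of Theorems 2(b), 3 and 4

Throughout this appendix $p=1$, and a collection of admissible time configurations is fixed. Call a function $g$ of $X$ *null* if $E(g|\mathbf W)=0$ for each admissible $\mathbf t$.

Identify a finite dimensional space $\mathcal E\subset H$ with $\mathbb R^D$ through an orthonormal basis $\xi$. Let $Q$ be a polynomial, and let $\zeta$ be either $\varphi$ or a smooth compactly supported function. By (4) and integration by parts, the random variable $\{\varphi^{-1}Q(-\partial)\zeta\}(\xi)$ has transform

$$Q(x)\,e^{-|x|^2/2}\int\zeta(y)e^{x^Ty}dy,\qquad x\in\mathcal E. \tag{12}$$

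Taking $\zeta=\varphi$ shows that every polynomial on $\mathcal E$ is the transform of a polynomial in $\xi$.

**Lemma 4** *Let $Q$ be a nonzero homogeneous polynomial on $\mathcal E$ that vanishes on $\Pi_{\mathcal E}\mathcal L(\mathbf t)$ for every admissible $\mathbf t$.*

(a) *Let $f$ and $f'$ be polynomials in $\xi$ whose transforms differ by $Q$. There are responses $Y$ and $Y'$, with finite moments of all orders, such that $E(Y|X)=f$, $E(Y'|X)=f'$, and $(Y,\mathbf W)$ and $(Y',\mathbf W)$ have the same distribution for every admissible $\mathbf t$.*

(b) *There is a null function of $\xi$ with values in $\{-1,1\}$.*

*Proof.* By (12) and Lemma 1, $\varphi^{-1}Q(-\partial)\zeta$ is null for every smooth compactly supported $\zeta$.

(a) Take a smooth $\chi$, supported in $[-1,1]^D$, with $\sum_{\nu\in\mathbb Z^D}\chi(\cdot-\nu)=1$. Put

$$g_\nu=\varphi^{-1}Q(-\partial)\{\chi(\cdot-\nu)\varphi\}.$$

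Each $g_\nu$ is null and is supported in $C_\nu=\nu+[-1,1]^D$. Moreover, $\sum_\nu g_\nu=f-f'$. By the Leibniz rule, $|g_\nu|\le M_\nu=M_0(1+|\nu|)^{\deg Q}$ for some constant $M_0$. No point lies in more than $J=3^D$ of the cubes $C_\nu$.

For $\omega=\pm1$, define a conditional distribution $K_\omega(\cdot|\xi)$ as follows. For each $\nu$ with $\xi\in C_\nu$, assign mass

$$\frac{1+\omega g_\nu/M_\nu}{4J}\ \text{ to }\ JM_\nu,\qquad\frac{1-\omega g_\nu/M_\nu}{4J}\ \text{ to }\ -JM_\nu.$$

The remaining mass, $\rho(\xi)$, is at least $1/2$ and does not depend on $\omega$. Assign it to the point $(f+f')/(2\rho)$.

The mean of $K_\omega$ is $(f+f')/2+\omega(f-f')/2$, and its support is bounded by a polynomial in $|\xi|$. Given $X$, draw $Y$ from $K_1$ and $Y'$ from $K_{-1}$. These responses have the required means and moments. For any Borel set $A$,

$$K_1(A|\xi)-K_{-1}(A|\xi)=\sum_\nu\frac{1_A(JM_\nu)-1_A(-JM_\nu)}{2JM_\nu}\,g_\nu(\xi).$$

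The right side is a boundedly convergent series of null functions, so it is null. Hence $P(Y\in A|\mathbf W)=P(Y'\in A|\mathbf W)$.

(b) Choose a smooth $\zeta\ne0$ supported inside the open unit cube, and let $\psi=Q(-\partial)\zeta$. By (12) we have $\psi\ne0$, and $\int\psi=0$ because $Q(0)=0$. Rescale so that $|\psi|\le1$, and put $\kappa=\int\psi^2$.

For a cube $C$, let $\psi_C$ be the copy of $\psi$ translated and dilated to $C$. Because $Q$ is homogeneous, $\psi_C/\varphi$ is null. In the rest of the proof, norms are those of $L^2(dy)$.

Start from $u_0=0$. Given a continuous, compactly supported $u_l$ with $|u_l|\le\varphi$, tile $[-M,M]^D$ with cubes of side $1/M$, and put

$$w=\sum_C\left\{\min_C(\varphi-|u_l|)\right\}\psi_C.$$

Then $|u_l+w|\le\varphi$, and $w/\varphi$ is null. As $M\to\infty$, dominated convergence gives $\|w\|^2\to\kappa\|\varphi-|u_l|\|^2$. Also, $\int wz\to0$ for every continuous compactly supported $z$, because $w$ integrates to zero on each cube and $\int|w|\le1$. Taking $M$ large, we obtain a function $w_l$ with

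$$\|w_l\|^2\ge\frac\kappa2\|\varphi-|u_l|\|^2,\qquad\Big|\int w_lw_k\Big|\le2^{-l-k}\quad\text{for }k<l. \tag{13}$$

Set $u_{l+1}=u_l+w_l$.

The second bound in (13) gives $\sum_{k<l}\|w_k\|^2\le\|u_l\|^2+4\le\|\varphi\|^2+4$. So $\sum_k\|w_k\|^2$ is finite, and the same bound shows that $u_l$ converges in $L^2$ to some $u$. The first bound in (13) forces $|u|=\varphi$ almost everywhere. Along a subsequence, $u_l/\varphi\to u/\varphi$ boundedly and almost everywhere. Hence $u/\varphi$ is null. ∎

*Proof of Theorem 2(b).* Let $(\alpha,\gamma)=(t,1)$ in the polynomial case, and $(\alpha,\gamma)=(\sin(\pi t/2),\cos(\pi t/2))$ in the Fourier case. The functions $\alpha^i\gamma^{2T-i}$, $0\le i\le2T$, are linearly independent and lie in the span of the basis. Since $\Delta$ is nonsingular, there are linearly independent $v_0,\ldots,v_{2T}\in H$ with

$$\langle v_i,c(t)\rangle=\alpha(t)^i\gamma(t)^{2T-i}.$$

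Let $\mathcal E$ be their span. Use the coordinates $x_i=\langle v_i,x\rangle$, and define $Q_r(x)=\det(x_{i+l})_{0\le i,l\le r}$.

At $x=\Pi_{\mathcal E}c(t)$, the matrix $(x_{i+l})_{0\le i,l\le T}$ has entries $(\alpha^i\gamma^{T-i})(\alpha^l\gamma^{T-l})$, and so has rank one. On $\Pi_{\mathcal E}\mathcal L(\mathbf t)$ its rank is therefore at most $T$, and $Q_T$ vanishes there.

The variable $x_{2T}$ occurs only in the last diagonal entry. Hence

$$Q_T=F-F',\qquad F=x_{2T}\,Q_{T-1}(x_0,\ldots,x_{2T-2}),$$

where $F'$ is a polynomial in $x_0,\ldots,x_{2T-1}$. Let $f$ and $f'$ be the polynomials with these transforms. By Lemma 1(ii), $f$ is a function of the $2T$ indices $v_0,\ldots,v_{2T-2},v_{2T}$, and $f'$ is a function of $v_0,\ldots,v_{2T-1}$. Since $F$ does depend on $x_{2T}$, the index spaces differ. Lemma 4(a) completes the proof. ∎

*Proof of Theorem 3.* Take $\mathcal E=V$. The $d$ coordinates of $\sum_{k\le T}a_k\Pi_Vc(t_k)$ are rational functions of $2T$ variables, namely the $a_k$ together with either the $t_k$ or the $\tan(\pi t_k/2)$. Since $d>2T$, they satisfy a nontrivial polynomial relation, which extends to $t_k=1$ by continuity. Rescaling $\mathbf a$ shows that each homogeneous part of this relation vanishes separately.

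Lemma 4(b) now gives a null $Y=m(\mathbf P)$ with values $\pm1$. Thus $P(Y=1|\mathbf W,\mathbf t)=1/2$. ∎

*Proof of Theorem 4.* (a) By Lemma 1, $G=F-F'$ vanishes on the span of any $T$ of the $c(\tau_l)$.

Suppose first that $G=G\circ\Pi_{V'}$, with $\dim V'\le T$. One of these spans projects onto $V'$, so $G\equiv0$. This proves the second claim.

Now let $V$ and $V'$ have dimension at most $T-1$. Choose a span $U$ of $T-1$ of the $c(\tau_l)$ with $\Pi_VU=V$. For $x\in U$ we have $G(x+\lambda c(\tau_l))=0$ for all $\lambda$ and $l$, so $\nabla G(x)=0$.

If $v\perp V'$, it follows that $\partial_vF=\partial_vG=0$ on $U$. As $\partial_vF(x)$ depends only on $\Pi_Vx$, it vanishes everywhere. Hence $G=G\circ\Pi_{V'}$, and we are back in the first case.

(b) By linear independence, there are $v_0,\ldots,v_T\in H$ such that $\langle v_i,c(\tau_l)\rangle$ equals one if $l=i+1$ and zero otherwise. Put $x_i=\langle v_i,x\rangle$. At any single time at most one of the functions $\langle v_i,c(\cdot)\rangle$ is nonzero. So $Q=4x_0x_1\cdots x_T$ vanishes on every $\mathcal L(\mathbf t)$. Moreover,

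$$Q=(x_0+x_1)^2x_2\cdots x_T-(x_0-x_1)^2x_2\cdots x_T.$$

The two terms have $T$ indices each and different index spaces. Apply Lemma 4(a).

(c) The spaces $\Pi_V\mathcal L(\mathbf t)$ are finitely many proper subspaces of $V$. For each of them choose a nonzero linear form that vanishes on it. Apply Lemma 4(b) to the product of these forms. ∎

## E Proof of Theorem 5

The regressors in Step 1 are bounded, linearly independent analytic functions of the times. By A2, their population Gram matrices are nonsingular. The resulting estimators are smooth functions of sample means with finite variance, and they return the true values at the population means. Hence $(\hat{\boldsymbol\mu}_\delta,\hat\Delta,\hat\sigma^2)$ has error $O_p(n^{-1/2})$.

Identify $x\in H$ with $y=\mathrm{cov}(\boldsymbol\delta,x)$. Then $V^\perp$ becomes $\ker[\boldsymbol\eta]^T$, and $\sum_{j,k} a_{ijk}c_j(t_{ijk})$ becomes $y^{(i)}=\Delta S_i^T\mathbf a_i$. Let $F_k$ be the degree $k$ part of $F$, so that $F_k\in\mathcal F_k$. Let $U_{ik}$ be $\hat U_{ik}$ evaluated at the true parameters. Replacing $\mathbf a$ with $\lambda\mathbf a$ in (5), and comparing powers of $\lambda$, gives

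$$E(U_{ik}|\mathbf t_i,\mathbf a_i)=F_k(y^{(i)}). \tag{14}$$

Fix $k$, and write $|G|$ for the Euclidean norm of the coefficients of a polynomial. Let $\mathcal D_k$ be the set of homogeneous polynomials $G$ of degree $k$ that satisfy (8) for some pair $\boldsymbol\eta',\boldsymbol\eta''$ with $q_j$ by $d_j$ blocks. This set contains all differences of elements of $\mathcal F_k$. The blocks may be taken to have orthonormal columns, so by compactness $\mathcal F_k$ and $\mathcal D_k$ are closed cones.

If $G\in\mathcal D_k$ and $EG(y^{(1)})^2=0$, then (7) holds by analyticity, and $G=0$ by Lemmas 2 and 3. By compactness of the unit sphere, there is a $\kappa_k>0$ such that $EG(y^{(1)})^2\ge2\kappa_k|G|^2$ on $\mathcal D_k$. The sample moments of the $\hat y_i$ converge to the moments of $y^{(1)}$. Thus, with probability tending to one,

$$\frac1n\sum_iG(\hat y_i)^2\ge\kappa_k|G|^2\quad\text{for all }G\in\mathcal D_k.$$

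On this event $\hat F_k$ exists. Comparing its criterion value with that of $F_k$ gives

$$\kappa_k|\hat F_k-F_k|^2\le\frac2n\sum_i\{\hat U_{ik}-F_k(\hat y_i)\}(\hat F_k-F_k)(\hat y_i). \tag{15}$$

For any monomial $g$, the average $n^{-1}\sum_i\{\hat U_{ik}-F_k(\hat y_i)\}g(\hat y_i)$ is a polynomial in $(\hat{\boldsymbol\mu}_\delta,\hat\Delta,\hat\sigma^2)$ with $O_p(1)$ coefficients. At the true parameters its summands have mean zero by (14), and finite variance because $EY^4<\infty$. The average is therefore $O_p(n^{-1/2})$, and (15) gives $|\hat F_k-F_k|=O_p(n^{-1/2})$.

Consequently, for each fixed $K$, $\hat M_{jK}=M_{jK}+O_p(n^{-1/2})$, where $M_{jK}$ is defined using the $F_k$. The ranges of the $M_{jK}$ increase with $K$ to the span of the values of $\nabla_jF$. This span is the whole column space of $\boldsymbol\eta_j$, since otherwise Lemma 1(ii) would allow $d_j$ to be lowered.

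Let $K_j$ be the first $K$ at which $M_{jK}$ has rank $d_j$. The $d_j$th eigenvalue of $\hat M_{jK}$ is $O_p(n^{-1/2})$ for $K<K_j$, and has a positive limit for $K=K_j$. So Step 4 selects $K_j$ with probability tending to one.

The nonzero eigenvalues of $M_{jK_j}$ are separated from zero, so the projection onto the leading $d_j$ eigenvectors is a smooth function of the matrix near $M_{jK_j}$. Hence $\|(I-\hat{\boldsymbol\eta}_j\hat{\boldsymbol\eta}_j^T)\boldsymbol\eta_j\|_F=O_p(n^{-1/2})$. Because $\mathbf s_j$ is orthonormal, this is the quantity in the theorem. ∎
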